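# Exact Almost Complete Rates for the kNN Local Linear Estimator of the Conditional Distribution Function under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $k$-nearest neighbors ($k$NN) local linear estimator of a continuous conditional distribution function at a fixed point of a metric space. The observations are stationary, their strong mixing coefficients are $O(m^{-a})$ with $a>1$, and the small ball probability is continuous and satisfies a two-sided doubling condition. We prove a sup-norm deviation inequality and a matching worst-case lower bound. For regular sequences $k_n$ and $t_n$, these give a necessary and sufficient series test for the stochastic error to be almost completely of order $t_n$ throughout the mixing class. In particular, under the usual joint concentration condition and with $k_n=\lceil n^\kappa\rceil$, $0<\kappa<1$, the rate $\sqrt{\log n/k_n}$ is guaranteed if and only if $\kappa\ge4/(a+1)$. For small ball probabilities of polynomial order, we also determine the best rate obtainable by tuning $k_n$.

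**Keywords:** functional time series; strong mixing; almost complete convergence; local linear fitting; nearest neighbors; lower bounds

## 1. Introduction

The local linear method (LLM) reduces the bias of local averaging, and the $k$NN rule lets the bandwidth follow the concentration of the data. Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [1] combined them to estimate the conditional cumulative distribution function (CCDF) of a real response given a functional covariate.

Their main theorem bounds the error, for one response value and one sequence of numbers of neighbors, by two bias terms and $O_{a.co.}(\sqrt{\tau_n\log n})$. Here $\tau_n$ is the variance of a normalized kernel sum. The theorem requires mixing coefficients of order $m^{-a}$ with $a>3$, and a summability condition on $\tau_n$. This paper determines which almost complete rates the estimator actually has.

### 1.1. Related Works

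Functional local linear fitting of the type used here goes back to Barrientos-Marin et al. [2]. For independent data, Burba et al. [3] studied functional $k$NN regression, and Kara et al. [4] obtained uniformity in $k$. For mixing data, the standard approach uses the Fuk–Nagaev inequality, as in Ferraty and Vieu [5]. A precursor of the estimator of [1] appears in [6].

The closest recent result is due to Matsuoka and Torrent [7]. They treat a deterministic bandwidth and allow heterogeneous data and unbounded responses, which we do not. They need $a>3$, two-sided bounds on joint small ball probabilities, and more than $\sqrt n$ expected observations in the ball. Gao et al. [8] study $k$NN radii under mixing, and Lovas and Tukora [9] study median-of-means kernel estimators. Alvarez and Pinto [10] bound local empirical processes, with nearly the independent rates under geometric mixing.

For a single sum of a fixed bounded function, polynomial deviation terms and their optimality are known [11,12]. We know of no earlier necessary and sufficient condition for the almost complete rate of a $k$NN-LLM estimator under polynomial mixing.

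### 1.2. Contribution

Under conditions (H1)–(H4) below, at a fixed covariate value, we obtain three results.

- Theorem 1 holds for every $a>1$, in sup-norm, with no joint concentration assumption. Its deviation bound has no logarithmic loss, and its almost complete version is uniform in $k$.
- Theorem 2 shows that both terms of the deviation bound are attained, up to constants. The polynomial term remains necessary even when joint small ball probabilities have the same order as under independence.
- Theorem 3 characterizes the attainable rates $n^{-\gamma}(\log n)^{\gamma'}$ when the small ball probability has polynomial order.

### 1.3. Organization

Section 2 defines the estimator and the dependence framework. Section 3 contains the results and proofs. Section 4 compares them with [1] and treats particular cases, and Section 5 concludes.

## 2. Methodology

### 2.1. The Model and the kNN-LLM Estimator

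Let $Z_i=(X_i,Y_i)$, $i\ge1$, be strictly stationary with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable metric space. Fix $x\in\mathcal F$ and a version $F(y|x')$ of the CCDF. Write $F=F(\cdot|x)$, and let $\|\cdot\|$ be the supremum over $y$.

Put $D_i=d(X_i,x)$, let $R$ be the $k$th smallest of $D_1,\dots,D_n$, and set $z_i=D_i/R$. For a kernel $K$, weighted least squares gives the weights
$$
w_i=\frac{K(z_i)(s_2-s_1z_i)}{k\Delta},\qquad s_j=\frac1k\sum_{i=1}^nz_i^jK(z_i),\qquad \Delta=s_0s_2-s_1^2 .
$$
We take $w_i=0$ if $R=0$ or $\Delta=0$. Let $\ell_l(y)$ be the $l$th smallest of the $|Y_i-y|$, with $\ell_0=0$, and let $H$ be a distribution function. The estimator of [1] and its unsmoothed version are
$$
\tilde F_{k,l}(y)=\sum_iw_iH\Big(\frac{y-Y_i}{\ell_l(y)}\Big),\qquad \hat F_k(y)=\sum_iw_i\mathbf 1\{Y_i\le y\},
$$
with $\tilde F_{k,l}(y)=\hat F_k(y)$ when $\ell_l(y)=0$. They are related by
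$$
\tilde F_{k,l}(y)=\int\hat F_k(y-u\,\ell_l(y))\,dH(u).\tag{1}
$$
Upper bounds therefore pass from $\hat F_k$ to $\tilde F_{k,l}$; see Corollary 1.

Let $\phi(r)=P(D_1\le r)$ and $h(p)=\inf\{r:\phi(r)\ge p\}$. The bias is measured by
$$
\omega(p)=\sup_y\ \inf_{u\in\mathbb R}\ \sup_{d(x',x)\le h(p)}\big|F(y|x')-F(y|x)-u\,d(x',x)\big|.\tag{2}
$$

We write $\xi_n=O_{a.co.}(t_n)$ if $\sum_nP(|\xi_n|>Ct_n)<\infty$ for some $C$. The positive constants $c,C$ may change from line to line and do not depend on $n,k,l,p,t$.

### 2.2. The Time Series Framework

Let $\alpha(m)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $j\ge1$, $E\in\sigma(Z_i:i\le j)$ and $E'\in\sigma(Z_i:i\ge j+m)$. We assume:

**(H1)** $\alpha(m)\le Am^{-a}$ for some $a>1$ and $A<\infty$.

**(H2)** $\phi$ is continuous, $\phi(0)=0$, and $\phi(r)>0$ for $r>0$.

**(H3)** For some $\rho\in(0,1)$, the ratio $\phi(\rho r)/\phi(r)$ stays bounded away from $0$ and $1$ as $r\to0$.

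Define $\Psi_m(p)=P(D_1\le h(p),\,D_{1+m}\le h(p))$ and
$$
v(p)=p^{2-2/a}+\sum_{0\le m\le p^{-2/a}}\Psi_m(p),\qquad \sigma_{n,k}^2=\frac{n\,v(2k/n)}{k^2}.
$$

To state optimality results, we classify sequences by an exponent $\theta\in[0,1]$ such that
$$
\sup_{m\ge1}\Psi_m(p)\le Cp^{1+\theta}.\tag{3}
$$
The value $\theta=0$ imposes no restriction, and $\theta=1$ is the order under independence. Put
$$
\beta=\max\Big\{0,\frac{1+\theta}a-\theta\Big\},\qquad N=k\,(k/n)^\beta ,
$$
and write $N_n$ when $k=k_n$. Under (3) we have $\Psi_m(p)\le p^2+C\min(p^{1+\theta},m^{-a})$ for $m\ge1$. Summing over $m$ gives
$$
v(p)\le Cp^{1-\beta},\qquad \sigma^2_{n,k}\le C/N.\tag{4}
$$

For a measurable set $E$, let
$$
S_m(E)=\sum_{i\le m}\big(\mathbf 1_E(Z_i)-P(Z_1\in E)\big),\quad S^*(E)=\max_{m\le n}|S_m(E)|,\quad V(E)=\sup_m\frac{\operatorname{Var}S_m(E)}m .
$$
We use the following weakened form of an inequality of Rio.

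**Lemma 1** (see [11], Theorem 6.1). *There is an absolute constant $C_0\ge1$ such that, for all integers $q\ge1$ and all $\lambda\ge C_0q$,*
$$
P(S^*(E)\ge\lambda)\le4\exp\Big\{-\frac1{C_0}\min\Big(\frac{\lambda^2}{nV(E)},\frac\lambda q\Big)\Big\}+\frac{C_0\,n\,\alpha(q)}\lambda .
$$

## 3. Results: Exact Rates of the kNN-LLM Estimator

The last condition concerns the kernels and the response.

**(H4)** $K$ is continuously differentiable on $[0,1]$, positive on $[0,1)$ and zero outside $[0,1]$. The function $H$ has a finite first absolute moment, and $H(1/2)>H(-1/2)$. For all $x'$ near $x$, $F(\cdot|x')$ is continuous.

**Remark 1.** Condition (H3) holds if the first limit in condition (4) of [1] is nonzero. It keeps the local Gram matrix invertible, and it is not needed for the local constant estimator (Corollary 4).

**Theorem 1.** *Assume (H1)–(H4) and fix $\delta>0$. There are $C,p_0,t_0>0$ with the following properties.*

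*(i) If $k\le p_0n$, $0<t\le t_0$ and $n(kt)^{-a-1}\le t^\delta$, then*
$$
P\big(\|\hat F_k-F\|>C\{\omega(2k/n)+t\}\big)\le C\exp(-t^2/\sigma_{n,k}^2)+Cn(kt)^{-a-1}.
$$

*(ii) Let $L_n\ge n^{2/(a+1)}$ satisfy $\sum_nnL_n^{-a-1}<\infty$, and put $t_{n,k}=\sigma_{n,k}\sqrt{\log n}+L_n/k$. Then*
$$
\max_{k\le p_0n,\ t_{n,k}\le t_0}\ \frac{\|\hat F_k-F\|}{\omega(2k/n)+t_{n,k}}=O_{a.co.}(1).
$$

With $\delta=1$, the last restriction in (i) holds whenever $kt\ge n^{2/(a+1)}$, because then $n(kt)^{-a-1}\le1/n\le t$.

Now fix kernels as in (H4) and any law of $X_1$ satisfying (H2) and (H3). Let $\mathcal P(a,\theta)$ be the class of stationary sequences with this covariate law that satisfy (H1), (H4) and (3), with constants that may depend on the sequence. Call a deterministic sequence $(k_n)$ *admissible* if $k_n/n\to0$ and $N_n\to\infty$.

**Theorem 2.** *Let $a>1$ and $0\le\theta\le1$.*

*(i) There are a sequence in $\mathcal P(a,\theta)$ with $\omega\equiv0$ and constants $c,C,p_0,t_0,N_0>0$ such that, for $k\le p_0n$, $N\ge N_0$, $0<t\le t_0$ and $0\le l\le n$,*
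$$
P\big(|\tilde F_{k,l}(0)-F(0)|\ge t\big)\ge
\begin{cases}
c\,e^{-CNt^2}+c\,n(kt)^{-a-1},& kt\ge n^{2/(a+1)},\\
c/n,& kt<n^{2/(a+1)}.
\end{cases}
$$

*(ii) Let $(k_n)$ be admissible, let $0<t_n\to0$, and let $k_nt_n$ be nondecreasing. Then $\|\hat F_{k_n}-F\|=O_{a.co.}(\omega(2k_n/n)+t_n)$ for every sequence in $\mathcal P(a,\theta)$ if and only if*
$$
\sum_ne^{-CN_nt_n^2}<\infty\ \text{ for some }C,\qquad\text{and}\qquad\sum_n\frac n{(k_nt_n)^{a+1}}<\infty.\tag{5}
$$

**Theorem 3.** *Suppose $\phi(r)\asymp r^{d_0}$ as $r\to0$. Let $b,\gamma>0$, $\gamma'\in\mathbb R$ and $t_n=n^{-\gamma}(\log n)^{\gamma'}$. There is an admissible $(k_n)$ such that $\|\hat F_{k_n}-F\|=O_{a.co.}(t_n)$ for every sequence in $\mathcal P(a,\theta)$ with $\omega(p)=O(h(p)^b)$ if and only if*
$$
\Big(\frac{\log n}n\Big)^{b/(2b+(1+\beta)d_0)}=O(t_n)\qquad\text{and}\qquad\sum_nn^{-a}\,t_n^{-(a+1)(b+d_0)/b}<\infty.\tag{6}
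$$
*These conditions are also necessary for $\tilde F_{k_n,l_n}$ when $l_n=O(nt_n)$.*

The best exponent is therefore, up to logarithmic factors,
$$
\gamma^*=\min\Big\{\frac b{2b+(1+\beta)d_0},\ \frac b{b+d_0}\cdot\frac{a-1}{a+1}\Big\}.
$$

### 3.1. Proof of Theorem 1

The proof rests on four lemmas. The first adapts the inequality of Hoffmann-Jørgensen [13] by leaving a gap after the stopping time. That device is used for Ottaviani's inequality under mixing in [14,15].

**Lemma 2.** *Let $q\ge1$ be an integer and $\mathcal G$ a countable family of measurable functions with $|g|\le1/q$. For $u\ge0$, put $T(u)=P(\sup_{g}\max_{m\le n}|\sum_{i\le m}g(Z_i)|>u)$. Then*
$$
T(2u+2)\le T(u)^2+n\alpha(q)/q .
$$

**Lemma 3.** *Assume (H1). Let $L\ge1$ and $\eta=nL^{-a-1}$. Consider at most $\eta^{-\kappa}$ sets $E$, where $\kappa>0$, with thresholds $\lambda_E\ge L$. Put $e_E=\exp\{-\lambda_E^2/(nV(E))\}$. Then, with $C=C(a,A,\kappa)$,*
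$$
P\big(S^*(E)>C\lambda_E\text{ for some }E\big)\le C\sum_Ee_E+C\eta .
$$

**Lemma 4.** *Assume (H1), (H2) and (H4), and fix $\delta>0$. For small $p$, let $\Gamma$ be the supremum of $S^*(Q)$ over the quadrants $Q=\{D\le r,Y\le y\}$ with $r\le h(p)$ and $y\le\infty$. If $0<t\le1$, $\lambda=npt$ and $\eta:=n\lambda^{-a-1}\le t^\delta$, then*
$$
P(\Gamma>C\lambda)\le C\exp\{-\lambda^2/(nv(p))\}+C\eta .
$$

The last lemma is deterministic. Let $M(r,y)=P(D_1\le r,Y_1\le y)$, and let $M_n$ be its empirical version.

**Lemma 5.** *Assume (H2)–(H4). There are positive constants $\varepsilon_0\le1/2$, $z\le 1$, $p_0$, $c$, $C$, depending only on $K$ and $\phi$, such that the following holds for $p=k/n\le p_0$.*

*(i) If $|M_n(r,\infty)-\phi(r)|\le\varepsilon_0p$ for all $r\le h(2p)$, then $w_i\ge c/k$ whenever $\phi(D_i)\le zp$.*

*(ii) If $\varepsilon\le\varepsilon_0$ and $|M_n(r,y)-M(r,y)|\le\varepsilon p$ for all $r\le h(2p)$ and $y\le\infty$, then $\|\hat F_k-F\|\le C(\omega(2p)+\varepsilon)$.*

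**Proof of Lemma 2.** Let $\Sigma_m$ be the vector of partial sums indexed by $\mathcal G$, with the sup-norm $|\cdot|$. Let $E_i$ be the event that $|\Sigma_m|$ first exceeds $u$ at a time in $((i-1)q,iq]$. On $E_i$, we have $|\Sigma_m|\le u+2$ for all $m\le(i+1)q$. If the overall maximum exceeds $2u+2$, then $(i+1)q<n$ and the event
$$
E_i'=\Big\{\max_{(i+1)q<m\le n}|\Sigma_m-\Sigma_{(i+1)q}|>u\Big\}
$$
occurs. Mixing and stationarity give $P(E_i\cap E_i')\le P(E_i)T(u)+\alpha(q)$. The $E_i$ are disjoint, and summing over $i<n/q$ proves the claim. ∎

**Proof of Lemma 3.** We may assume that $\eta$ is small. Apply Lemma 1 with $q=\lceil L/\log(1/\eta)\rceil$ and $\lambda=C_1\lambda_E$, where $C_1=(a+2)C_0$. Since $\log(1/\eta)\le(a+1)L$, we have $q\le(a+2)L/\log(1/\eta)$. Hence
$$
P(S^*(E)>C_1\lambda_E)\le4e_E+4\eta+C\eta\log^a(1/\eta)\le4e_E+\eta^{3/4}.
$$
By the union bound, the sets with $e_E>\eta^{3/4}$ contribute at most $5\sum e_E$.

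For each remaining set, put $g_E=(\mathbf 1_E-P(Z_1\in E))/(C_1\lambda_E)$. Lemma 2 applies to every subfamily of these functions with $q=\lceil L\rceil$, and its remainder is at most $A\eta$. Let $s=\lfloor\eta^{-1/8}\rfloor\ge\eta^{-1/9}$, $u_0=1$ and $u_{j+1}=2u_j+2$.

We claim that $T(u_j)\le\eta^{1/2}$ for every subfamily of at most $s^j$ functions. For $j=0$ this follows from $5\eta^{3/4}\le\eta^{1/2}$. If it holds for $j$, a subfamily of at most $s^{j+1}$ functions has $T(u_j)\le s\eta^{1/2}\le\eta^{3/8}$. Lemma 2 then gives $T(u_{j+1})\le\eta^{3/4}+A\eta\le\eta^{1/2}$.

The claim covers the whole family when $j=\lceil9\kappa\rceil$. One more application of Lemma 2 gives $T(u_{j+1})\le(1+A)\eta$. ∎

**Proof of Lemma 4.** We use dyadic chaining with a reference measure adapted to the covariances; a similar change of measure occurs in [16]. We may assume that $\xi:=\lambda^2/(nv(p))\ge1$ and that $\eta$ is small.

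*Variances.* Let $B=\{D\le h(p)\}$ and $q=p^{-2/a}$, so that $qp^2=q^{1-a}\le v(p)$. For $E\subset B$, define the measure
$$
\Lambda(E)=\sum_{m\ge0}\min\{1,(q/m)^2\}\,P(Z_1\in E,\ Z_{1+m}\in B),
$$
with weight $1$ at $m=0$. Since $\Psi_m(p)\le p^2+\alpha(m)$, we have $\Lambda(B)\le Cv(p)$.

The lag-$m$ covariance of $\mathbf 1_E$ is at most $P(Z_1\in E,Z_{1+m}\in B)$, and also at most $\alpha(m)$. Splitting the covariance sum at $m=uq$, with $u\ge1$, gives $V(E)\le2u^2\Lambda(E)+C(uq)^{1-a}$. Put $a'=(a-1)/(a+1)$. Taking $u=\varepsilon^{-1/(a+1)}$ yields
$$
V(E)\le Cv(p)\,\varepsilon^{a'}\qquad\text{if }\Lambda(E)\le\varepsilon\Lambda(B),\quad0<\varepsilon\le1.\tag{7}
$$

*Grids.* Define a probability measure on $B$ by
$$
\Lambda_0(E)=\tfrac12\big\{\Lambda(E)/\Lambda(B)+P(Z_1\in E)/p\big\}.
$$
By (H2) and (H4), $D$ and $Y$ have no atoms under $\Lambda_0$. Choose nested grids of their quantiles of orders $i2^{-j}$, $0\le i\le 2^j$, with endpoints $0,h(p)$ and $-\infty,\infty$ respectively.

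Rounding the corner of $Q$ down and up in the $j$th grids gives quadrants $Q_j\subset Q\subset Q_j^+$ with $\Lambda_0(Q_j^+\setminus Q_j)\le2^{1-j}$. The $Q_j$ increase with $j$, and $Q_0$ is $B$ or a null set.

Let $\mathcal E_0=\{B\}$. For $j\ge1$, let $\mathcal E_j$ consist of all the sets $Q_j\setminus Q_{j-1}$ and $Q_j^+\setminus Q_j$. Then $|\mathcal E_j|\le C4^j$, and (7) gives $V(E)\le C_2^2v(p)2^{-a'j}$ on $\mathcal E_j$ for some $C_2\ge1$.

Let $J\ge1$ be the least integer with $2^{-J}\le t$. Telescoping, and bounding $Q\setminus Q_J$ by $Q_J^+\setminus Q_J$, gives almost surely
$$
\Gamma\le2\sum_{j=0}^J\max_{E\in\mathcal E_j}S^*(E)+4np\,2^{-J}.\tag{8}
$$

*Deviations.* Put $\zeta=\min\{a'/4,\delta/(2a+2)\}$. Take $\lambda_E=C_2\lambda2^{-\zeta j}$ on $\mathcal E_j$, and $L=\lambda2^{-\zeta J}$. Since $2^J\le2/t\le2\eta^{-1/\delta}$,
$$
\eta':=nL^{-a-1}\le C\eta^{1/2}\le\eta^{1/3}.
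$$
In particular $L\ge1$, and the number of sets is at most $C\eta^{-2/\delta}\le(\eta')^{-9/\delta}$. Moreover,
$$
\sum_Ee_E\le C\sum_{j\ge0}4^j\exp(-\xi2^{a'j/2})\le Ce^{-\xi}.
$$
Lemma 3 and (8) give $P(\Gamma>C\lambda)\le Ce^{-\xi}+C\eta^{1/2}$.

Finally, apply Lemma 2 with block length $\lceil\lambda\rceil$ to the centered indicators of quadrants divided by $\lceil\lambda\rceil$. Countably many quadrants suffice, by right continuity. At the cost of enlarging $C$, this squares the last bound and adds $A\eta$, which proves the lemma. ∎

**Proof of Lemma 5.** Either hypothesis gives $M_n(h(2p),\infty)\ge p$, so $R\le h(2p)$. Since $M_n(R,\infty)\ge p$, we get $p/2\le\phi(R)\le2p$, and in particular $R>0$.

For $j=0,1,2$, let $K_j(u)=u^jK(u)$ and
$$
f_j(y)=\frac1p\int_{[0,R]}K_j(r/R)\,M_n(dr,y)=\frac1p\Big\{K_j(1)M_n(R,y)-\int_0^1K_j'(u)M_n(Ru,y)\,du\Big\}.
$$
Then $s_j=f_j(\infty)$ and $\hat F_k=(s_2f_0-s_1f_1)/\Delta$. Define $f_j^0,s_j^0,\Delta^0$ by replacing $M_n$ with $M$ and keeping the same $R$. These quantities are bounded, and $|s_j-s_j^0|\le C\varepsilon_0$. Also,
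$$
\Delta^0=\frac1{2p^2}\iint K(r/R)K(r'/R)\Big(\frac{r-r'}R\Big)^2d\phi(r)\,d\phi(r')\ge c.
$$
Indeed, by (H3) the intervals $[0,\rho^3R]$ and $(\rho^2R,\rho R]$ both have mass at least $cp$, and $K$ is bounded below on $[0,\rho]$.

For small $\varepsilon_0$ it follows that $c\le\Delta\le C$ and $s_2\ge\Delta/s_0\ge c$. Thus $w_i\ge c/k$ whenever $z_i$ is below a small constant $z_*$. By (H3), $\phi(z_*R)>zp$ for a constant $z>0$. This proves (i).

Under (ii) we have $\|f_j-f_j^0\|\le C\varepsilon$. Hence $\hat F_k(y)$ is within $C\varepsilon$ of $\int w^0(d(x',x))F(y|x')\,dP_{X_1}(x')$, where
$$
w^0(r)=K(r/R)\,(s_2^0-s_1^0r/R)/(p\Delta^0).
$$
This function is supported in $[0,h(2p)]$ and satisfies $\int w^0d\phi=1$, $\int rw^0d\phi=0$ and $\int|w^0|d\phi\le C$. By (2), the integral is within $C\omega(2p)$ of $F(y)$. ∎

**Proof of Theorem 1.** For (i), apply Lemma 4 with $p=2k/n$, and then Lemma 5(ii) with $\varepsilon=Ct$.

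For (ii), take for each $k$ the grid quadrants of order $\lceil\log_2n\rceil$ constructed above for $p=2k/n$. Altogether there are at most $Cn^3$ of them. Give each the threshold $Ckt_{n,k}$, with $C\ge1$ so large that $e_E\le n^{-5}$ by (7).

Lemma 3 applies with $L=L_n$ and $\kappa=4$ for large $n$. Its failure probability $Cn^{-2}+CnL_n^{-a-1}$ is summable. Every quadrant with $r\le h(2k/n)$ lies between two grid quadrants whose probabilities differ by at most $4/n$. Lemma 5(ii) therefore applies to all the stated $k$ simultaneously, with $\varepsilon=Ct_{n,k}$. ∎

### 3.2. Proof of Theorem 2

We modify a Markov chain of Doukhan, Massart and Rio [17]. The modification places long runs near $x$ while keeping (3) valid.

Let $X$ have the prescribed law, so that $U=\phi(d(X,x))$ is uniform on $[0,1]$. We attach a variable $W\in(0,1]$ by specifying the law of $(U,W)$ as a mixture of three components. Components I and II have weight $1/(2a+2)$ each, and in both $W$ has density $aw^{a-1}$ on $(0,1)$.

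- **I.** $U=W^{a/(1+\theta)}$. Here $U$ has density $(1+\theta)u^\theta\le2$.
- **II.** $P(U\le u\mid W)=\min(1,u^2W^{1-a})$. Since $EW^{1-a}=a$, the density of $U$ is at most $2au$.
- **III.** $W=1$, and $U$ has the density that makes the mixture uniform. The two density bounds show that this is possible.

Draw $W$ from its conditional law given $U$. Let $Y$ be uniform on $[-1/2,1/2]$ and independent of $(X,W)$, and let $\Pi$ be the law of $(X,W,Y)$. Then
$$
\bar w:=EW\ge\tfrac12,\qquad \Pi(U\le p,\ W<1)\le\tfrac12p^{1+\theta}.\tag{9}
$$
Define $d\nu=(W/\bar w)\,d\Pi$, so that $\nu\le2\Pi$.

Start the chain from $\Pi$. At each time $i\ge2$, draw independently a uniform variable $\xi_i$ and a fresh state with law $\nu$. If $\xi_i\le W_{i-1}$, a *renewal* occurs and the chain moves to the fresh state. Otherwise it stays put. The renewals cut time into *runs*. The chain is stationary because $(1-W)\Pi+\bar w\nu=\Pi$.

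Let $p=k/n$, and take $z,\varepsilon_0$ from Lemma 5. Let $\pi_L$ be the probability that a run started from $\nu$ has $U\le zp$ and length in $[L,2L]$. Write $P_t=P(|\tilde F_{k,l}(0)-F(0)|\ge t)$.

**Lemma 6.** *The sequence $(X_i,Y_i)$ belongs to $\mathcal P(a,\theta)$, and $\omega\equiv0$.*

**Lemma 7.** *There are $N_0$ and $c_1\in(0,1]$ such that the following holds. Let $k\le p_0n$ and $N\ge N_0$, let $L$ be an integer with $1\le L\le\varepsilon_0k/6$, and put $J=\lceil n\pi_L/32\rceil$. If $0<kt\le c_1JL$, then for every $l$,*
$$
P_t\ge c\,\min(1,n\pi_L)\,\exp\{-Ck^2t^2/(JL^2)\}.
$$

**Proof of Lemma 6.** Replace the state at time $j$ by an independent copy, and run both chains with the same later draws. The new chain is independent of the original past.

Let $W_*$ be the least value of $W$ among the two starting states and the next $m$ fresh states. If $\xi_i\le W_*$ for some $j<i\le j+m$, both chains renew at time $i$ and agree thereafter. Since $W_*$ is independent of these $\xi_i$,
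$$
\alpha(m)\le E(1-W_*)^m\le2\int(1-W)^md\Pi+m\int(1-W)^md\nu\le Cm^{-a}.
$$

After its first renewal the chain restarts from $\nu\le2\Pi$, so its conditional law at any later time is at most $2\Pi$. Separating the paths with and without a renewal, (9) gives $\Psi_m(p)\le p^{1+\theta}/2+2p^2$ for $m\ge1$. Finally, $Y_1$ is independent of $X_1$, so $\omega\equiv0$. ∎

**Proof of Lemma 7.** *Finding runs of large weight.* Let $G$ be the event in the hypothesis of Lemma 5(i). For $2\le i\le n/2$, let $E_i$ be the event that a run starts at $i$, has $U\le zp$, and has length in $[L,2L]$. Such a run ends before time $n$. The renewal property gives
$$
\pi_L/2\le P(E_i)=\bar w\pi_L\le\pi_L,\qquad P(E_i\cap E_j)\le\pi_L^2\quad(i\ne j).
$$

Condition on $E_i$ and on the length of this run. The stretch before the run has density $W_{i-1}/\bar w\le2$ with respect to a stationary stretch. The stretch after it starts from $\nu$, so it also has density at most $2$.

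For a stationary stretch of length $m\le n$, apply Chebyshev's inequality at a bounded number of radii whose $\phi$-values are at most $\varepsilon_0p/6$ apart. By monotonicity, (7) and (4),
$$
P\Big(\sup_{r\le h(2p)}|S_m(\{D\le r\})|>\varepsilon_0k/3\Big)\le Cnv(2p)/k^2\le C/N.
$$
The run itself changes each centered count by at most $2L\le\varepsilon_0k/3$. Hence $P(G\mid E_i)\ge1/2$ if $N_0$ is large.

The integer variable $I=\mathbf 1_G\sum_i\mathbf 1_{E_i}$ thus satisfies $EI\ge n\pi_L/16$ and $EI^2\le n\pi_L+(n\pi_L)^2$. The Paley–Zygmund inequality gives
$$
P(I\ge J)\ge c\min(1,n\pi_L).
$$
On this event, Lemma 5(i) provides $J$ runs, each of total weight at least $cL/k$.

*Using the responses.* Given the covariates and the renewal times, the responses of distinct runs are independent and uniform. With probability at least $1/2$, some $J'\ge J/2$ of the selected runs have $|Y|\ge1/4$.

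Condition also on all the $|Y_i|$. This fixes $\ell_l(0)\le1/2$. The error at $0$ is now a constant plus a sum $\Sigma$ of independent symmetric signs with fixed coefficients, one for each run. Since $H(1/2)>H(-1/2)$, at least $J'$ coefficients have modulus at least $\mu=cL/k$. This also holds for $l=0$.

If $c_1$ is small, then $t\le\mu J'/4$, so $g=\lceil8t^2/(J'\mu^2)\rceil\le J'$. Following the grouping argument of [18], split $\Sigma$ into $g$ groups, each containing at least $J'/(2g)$ of these large coefficients.

The fourth moment of a group sum is at most three times its squared variance. By Paley–Zygmund and symmetry, each group sum is at least $\frac\mu2\sqrt{J'/(2g)}$ with probability at least $3/32$. Hence $P(\Sigma\ge t)\ge(3/32)^g$. By symmetry, $P(|u+\Sigma|\ge t)\ge P(\Sigma\ge t)$ for every constant $u$, and the lemma follows. ∎

**Proof of Theorem 2.** *(i)* A run with $1/(4L)\le W\le1/(2L)$ has length in $[L,2L]$ with probability $(1-W)^{L-1}-(1-W)^{2L}\ge c$. Components III, II and I give, respectively,
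$$
\pi_1\ge zp/2,\qquad \pi_L\ge c\min(L^{-a-1},p^2L^{-2}),\qquad \pi_L\ge cL^{-a-1}\ \text{ if }L\ge(zp)^{-(1+\theta)/a}.
$$
We apply Lemma 7 with three choices of $L$, taking $t_0$ small and $N_0$ large.

First, $L=1$ gives $J\ge ck$ and
$$
P_t\ge c\,e^{-Ckt^2}.\tag{10}
$$
This settles the case $kt<1$.

Second, for $kt\ge1$ take $L=\lceil kt/c_1\rceil\le\varepsilon_0k/6$. The exponential factor is bounded below, and $np^2L^{-2}\ge1/n$. Therefore
$$
P_t\ge c\min\{n(kt)^{-a-1},\,1/n\}.\tag{11}
$$

It remains to obtain the term $e^{-CNt^2}$ when $kt\ge n^{2/(a+1)}$ and $\beta>0$. In that case $N=k^2/(np^{(1+\theta)(1-1/a)})$. Let $c_2\le1$ be a small constant.

If $t>c_2p^\theta$, then $p^{1+\theta}\le Ckt/n$. Hence $Nt^2\ge c(kt)^{1+1/a}n^{-1/a}\ge cn^{1/a}$. It follows that $e^{-Nt^2}\le Cn^{-a}\le Cn(kt)^{-a-1}$, and (11) suffices.

If $t\le c_2p^\theta$, take $L=\lceil(zp)^{-(1+\theta)/a}\rceil$. Then
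$$
nL^{-a}\asymp kp^\theta\ge kt\ge n^{2/(a+1)},
$$
so $nL^{-a-1}\ge cn^{1/a}$ and $L\le Ckn^{-1/a}\le\varepsilon_0k/6$. Moreover $JL\ge ckp^\theta$ and $JL^2\ge cnL^{1-a}\ge ck^2/N$. For small $c_2$, Lemma 7 applies and gives $P_t\ge ce^{-CNt^2}$.

*(ii)* Put $\lambda_n=k_nt_n$. By monotonicity,
$$
\sum_{n/2\le m\le n}\min(m\lambda_m^{-a-1},1/m)\ge c\min(n^2\lambda_n^{-a-1},1).
$$
The left side tends to zero if (5) holds. By part (i), it also tends to zero if the asserted rate holds for our chain. In either case $\lambda_n/n^{2/(a+1)}\to\infty$.

Sufficiency of (5) now follows from Theorem 1(i) and (4), with $t$ a large multiple of $t_n$. Necessity follows from the first line of the bound in (i). ∎

### 3.3. Proof of Theorem 3

*Sufficiency.* Take $k_n=\lceil nt_n^{d_0/b}\rceil$. Then $\omega(2k_n/n)=O(t_n)$, and (6) gives $N_nt_n^2\ge c\log n$ and $\sum n(k_nt_n)^{-a-1}<\infty$. By the form of $t_n$, the terms of this series are $o(1/n)$. Theorem 1(i) and (4) give the rate.

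*Necessity.* Suppose that the rate holds for $\tilde F_{k_n,l_n}$ with $l_n=O(nt_n)$; this includes $l_n=0$. By (10), $k_nt_n^2\to\infty$.

If $k_n=O(nt_n^{d_0/b})$, Theorem 2(i) implies that, for some $C$,
$$
\sum_n\min\Big\{\frac1n,\ \exp\big(-Cnt_n^{2+(1+\beta)d_0/b}\big)+n^{-a}t_n^{-(a+1)(b+d_0)/b}\Big\}<\infty .
$$
Since $t_n$ is a product of powers of $n$ and $\log n$, this forces (6).

Otherwise, with $p_n=k_n/n$, the ratio $h(p_n)^b/t_n$ is unbounded. We show that the bias then contradicts the rate. Choose a subsequence $n_j$ and radii $r_j$ such that
$$
t_{n_j}=o(r_j^b),\qquad \phi(r_j)=o(p_{n_j}),\qquad r_j\le h(2p_{n_j})\le r_{j-1}/2 .
$$
Let $\psi(u)=\min\{1,2(1-u)_+\}$ and $g(r)=c_3\sum_jr_j^b\psi(r/r_j)$, with $c_3>0$ so small that $g\le1/2$.

Take independent observations with
$$
F(y|x')=y+\tfrac12+g(d(x',x))\big(\tfrac14-y^2\big),\qquad|y|\le\tfrac12 .
$$
The conditional densities lie in $[1/2,3/2]$. Also $|g(r)-g(0)|\le c_3\sum_{r_j<2r}r_j^b\le Cr^b$, so this sequence belongs to the class.

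Let $F^{(j)}$ and $M^{(j)}$ correspond to the first $j-1$ terms of $g$. That truncated sum is constant on $[0,h(2p_{n_j})]$, so its bias modulus vanishes at $2p_{n_j}$. Furthermore,
$$
\sup|M-M^{(j)}|\le Cr_j^b\phi(r_j)=o(r_j^bp_{n_j}).
$$

Independent data satisfy (H1) with an arbitrarily large exponent, and then $v(p)\le3p$. Since $k_nt_n\ge1/t_n$ eventually, Lemma 4 applies. It gives $\sup|M_n-M|=O_P(p_nt_n)$, where the supremum is over $r\le h(2p_n)$ and all $y$.

Lemma 5(ii), applied with $M^{(j)}$, now yields $\|\hat F_{k_n}-F^{(j)}\|=o_P(r_j^b)$ along $n=n_j$. As $\ell_{l_n}(0)=O_P(t_n)$, (1) gives $\tilde F_{k_n,l_n}(0)-F^{(j)}(0)=o_P(r_j^b)$.

But $F(0)-F^{(j)}(0)\ge c_3r_j^b/4$. The error divided by $t_{n_j}$ therefore tends to infinity in probability, a contradiction. ∎

## 4. Discussions and Comments

### 4.1. Comparison with the Earlier Theorem

The mixing condition of [1] is $\sum m^{a_0}\alpha(m)<\infty$ for some $a_0>2$. It implies (H1) with $a=a_0+1>3$. The Hölder condition of [1] and (H3) give $\omega(2k/n)=O(h(k/n)^{b_1})$. The modulus (2) also records the smaller bias available when $F(y|\cdot)$ has a linear expansion in the distance.

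For $a>2$, our variance is controlled by the type of variance that defines $\tau_n$. To see this, let $p=2k/n$ be small, $r=h(p)/\rho$ and $\chi_i=K(D_i/r)$, so that $\phi(r)\asymp p$. The lag-$m$ covariance of $(\chi_i)$ is at least $c\Psi_m(p)-Cp^2$. The negative parts of these covariances sum to at most $C\sum_m\min(p^2,\alpha(m))\le Cp^{2-2/a}=o(p)$. Since $p^{-2/a}\le n/2$ and $\Psi_0(p)=p$, we obtain $\operatorname{Var}\sum_{i\le n}\chi_i\ge cnv(p)$. That is,
$$
\sigma_{n,k}^2\le C\operatorname{Var}\Big[\frac1{n\phi(r)}\sum_{i=1}^nK(D_i/r)\Big].
$$

Theorem 1 thus gives the following extension of the bound in [1].

**Corollary 1.** *Assume (H1)–(H4). Let $F$ be Hölder of order $b_2\le1$, and suppose $P(|Y_1-y|\le r)\ge cr$ for small $r$. Let $n^{1/(a+1)+\varepsilon}\le l_n=o(n)$ for some $\varepsilon>0$. Then, uniformly over the $k$ in Theorem 1(ii),*
$$
|\tilde F_{k,l_n}(y)-F(y)|=O_{a.co.}\Big((l_n/n)^{b_2}+\omega(2k/n)+\sigma_{n,k}\sqrt{\log n}+L_n/k\Big).
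$$

**Proof.** By (1), the left side is at most $\|\hat F_k-F\|+C\ell_{l_n}(y)^{b_2}$. Fix an integer $s>2/\varepsilon$, and take $s$ blocks of length $m=\lfloor n/(2s)\rfloor$ separated by gaps of length $m$.

For large $C$, the event $\{|Y-y|\le Cl_n/n\}$ has probability $u\ge2l_n/m$. Its count in a block has variance at most $Cmu^{1-1/a}$. The count is therefore below $l_n$ with probability at most $C/(mu^{1+1/a})\le Cn^{-\varepsilon}$. This happens in all the blocks with probability at most $(Cn^{-\varepsilon})^s+s\alpha(m)$, which is summable. Hence $\ell_{l_n}(y)=O_{a.co.}(l_n/n)$. ∎

The conditions on $l_n$ and on the law of $Y_1$ are not stated in [1]. They serve only to replace the observable bandwidth $\ell_{l_n}(y)$ by $l_n/n$. The term $L_n/k$ takes the place of the summability condition (8) of [1].

### 4.2. Some Particular Cases

- **The usual joint concentration condition.** If $\theta\ge1/(a-1)$, then $N=k$. Taking $t_n=\sqrt{\log n/k_n}$ in Theorem 2(ii) gives the next result.

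**Corollary 2.** *Let $1/(a-1)\le\theta\le1$. Let $k_n$ be nondecreasing, with $k_n/n\to0$ and $k_n/\log n\to\infty$. Then*
$$
\|\hat F_{k_n}-F\|=O_{a.co.}\big(\omega(2k_n/n)+\sqrt{\log n/k_n}\big)
$$
*throughout $\mathcal P(a,\theta)$ if and only if $\sum_nn(k_n\log n)^{-(a+1)/2}<\infty$.*

For $k_n=\lceil n^\kappa\rceil$ with $0<\kappa<1$, the condition is $\kappa\ge4/(a+1)$. A restriction of this kind, absent from the statement of Corollary 2 in [1], is therefore indispensable.

For these $\theta$, Theorem 3 shows that the independent-data rate $(\log n/n)^{b/(2b+d_0)}$ is attainable exactly when $a\ge3+2d_0/b$. For example, with $b=d_0=1$ and $a=4$, the best exponent is $3/10$ rather than $1/3$.

- **Almost sure convergence.** The maximum over sample sizes in Lemma 4 gives a faster rate in this weaker sense.

**Corollary 3.** *Assume (H1)–(H4) and (3). Suppose that $k_m\asymp k_n$ for $n\le m\le2n$, $k_n/n\to0$, $N_n/\log\log n\to\infty$, and $k_n/\sqrt{N_n}\ge n^{1/(a+1)+\varepsilon}$ for some $\varepsilon>0$. Then, almost surely,*
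$$
\|\hat F_{k_n}-F\|=O\big(\omega(2k_n/n)+\sqrt{\log\log n/N_n}\big).
$$

**Proof.** Apply Lemma 4 at $n=2^j$, with $p=2\max_{n/2\le m\le n}k_m/m$ and $t=C\sqrt{\log j/N_n}$. For large $C$ and $j$, the exponential term is $O(j^{-2})$ by (4), and $\eta\le n^{-\varepsilon}\le t^\varepsilon$. The Borel–Cantelli lemma and Lemma 5(ii), applied at each $m\in[n/2,n]$, finish the proof. ∎

When $N=k$ and $k_n=\lceil n^\kappa\rceil$ with $\kappa<1$, this needs only $\kappa>2/(a+1)$, half the almost complete threshold.

- **The local constant method.** Here the small ball probability may decay faster than any power.

**Corollary 4.** *Take $w_i=\mathbf 1\{D_i\le R\}/\#\{j:D_j\le R\}$, and fix $u=0$ in (2). Then Theorems 1 and 2 hold without (H3).*

**Proof.** Condition (H3) enters only through Lemma 5. Under its hypotheses we still have $p/2\le\phi(R)\le2p$, and also $p\le M_n(R,\infty)\le3p$. Part (i) follows with $z=1/4$. For part (ii), $\hat F_k(y)=M_n(R,y)/M_n(R,\infty)$ is within $C\varepsilon$ of $M(R,y)/\phi(R)$, which is within $\omega(2p)$ of $F(y)$. ∎

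## 5. Conclusions and Perspectives

For the sequences covered by Theorem 2, the two series in (5) determine the worst-case almost complete rate of the $k$NN-LLM estimator. The first reflects Gaussian fluctuations with effective sample size $N$. The second reflects a single long stay of the process near $x$, which the joint concentration condition (3) does not exclude.

The results concern a fixed covariate value and polynomial mixing, and the constants are not optimized. Sharp constants, and the corresponding series test for errors that are uniform in $x$, are not addressed here.
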